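# Implied-state iterations with an unrestricted latent law

Claude

*Autonomous unpublished manuscript*

**Abstract**

In many structural models the data are a one-to-one function of latent variables, and this function depends on the latent law. Patilea and Renault (1997) estimate such models by alternately computing implied states and fitting a parametric model to them, assuming that this step is a contraction. We ask whether the iteration converges when the parametric model is removed, so that only the equilibrium is left. We prove global convergence in two cases, provided that each update is given a weight $\gamma$. In a present-value model with discount factor $\delta$, the iteration converges throughout a large class of scalar Markov states if and only if $\gamma<2(1-\delta)$. In first-price auctions, spurious fixed points accumulate at the truth. Yet for every $\gamma<1$ a weighted Kullback-Leibler divergence decreases and the iterates converge. The pooled implied values of $p$ steps have an error of order $1/p$ plus the error of the bid density estimator, and the order $1/p$ is sharp. Finally, imposing a correct parametric model can destroy convergence, and we determine when.

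**Keywords:** implied states, latent backfitting, Lyapunov functions, present-value models, first-price auctions

## 1 Introduction

Dempster, Laird and Rubin (1977) justify the EM algorithm by exhibiting a quantity, the likelihood, which every step improves. Patilea and Renault (1997), PR hereafter, analyze a related algorithm, due to Renault and Touzi (1996), to which that argument does not apply. The observations are $Y_t=g(Y_t^*,\theta^0)$, where $\theta^0$ describes the law of the latent process $Y^*$. A guess $\theta^1$ gives implied states $g^{-1}(Y_t,\theta^1)$, and fitting the latent model to them gives the next guess. In place of monotonicity, PR assume that the population version of this step has a unique fixed point and is a contraction.

Such a step has two ingredients, the equilibrium map $g$ and the parametric latent model. In this paper we ask what the equilibrium does alone. If the next guess is simply the law of the implied states, does the iteration find the truth? One might expect that it does not, since nothing then pulls the implied states towards a prescribed shape. We show that it does, in an asset pricing model and in an auction model, once the step is suitably relaxed. In each case the equilibrium supplies a monotone quantity, and no contraction is assumed. In the auction model it is the parametric restriction which can make the truth repelling.

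The existing theory relies on contraction or on a good starting value. Contraction is the basic condition of Pastorello, Patilea and Renault (2003), who call the method latent backfitting, and of Dominitz and Sherman (2005). Fan, Pastorello and Renault (2015) obtain efficient iterations under information dominance conditions. Frazier and Renault (2017) start from a consistent estimator. For discrete games, Kasahara and Shimotsu (2012) restore local convergence by relaxation, a device which we borrow. The functional equation of our auction model is studied by Florens and Sbaï (2010), and Enache, Florens and Sbaï (2021) estimate the value distribution by an iterative algorithm, so the idea of iterating on that equation is not new. We know of no global convergence result for the implied-state iteration in either model.

Both models can also be inverted directly, through the Euler equation in one case and the formula of Guerre, Perrigne and Vuong (2000) in the other. Our subject is the general-purpose iteration, which is not given these formulas.

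Section 2 defines the iteration in the two models and shows that PR's assumptions can fail in both. Sections 3 and 4 prove convergence and treat the iterative and recursive estimators. Section 5 reintroduces a parametric model. The longer proofs are in the appendix.

## 2 The general framework and the fixed point problem

PR denote by $\overline\theta(\theta^0,\theta^1)$ the maximizer of the expected latent log-likelihood of the states implied by $\theta^1$. When $\theta$ ranges over all transition kernels, or over all distributions in the i.i.d. case, the information inequality gives

$$\overline\theta(\theta^0,\theta^1)=\text{the law of the process }g^{-1}(Y_t,\theta^1).\tag{2.1}$$

We give this update a weight $\gamma\in(0,1]$. The procedure of PR corresponds to $\gamma=1$.

### 2.1 A present-value model

Let $Y^*$ be a stationary real Markov chain with kernel $P^0$. Fix $\delta\in(0,1)$ and put $\varepsilon=1-\delta$. We observe the normalized price $Y_t=g(Y_t^*,P^0)$, where

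$$g(x,P)=\varepsilon\sum_{j\ge0}\delta^jE_P[Y_j^*\mid Y_0^*=x].\tag{2.2}$$

A kernel on a closed interval is extended to $\mathbb R$ by giving each outside point the transition of the nearest endpoint. A kernel is *stochastically increasing* if it preserves nondecreasing functions.

**Assumption 2.1** *i) The support of the stationary law is a nondegenerate interval, on which $P^0$ is a reversible and stochastically increasing kernel.*

*ii) Each $E[Y_j^*\mid Y_0^*=x]$ is continuous in $x$, and $\sum_j(j+1)\delta^jE[\,|Y_j^*|\mid Y_0^*=x]<\infty$ for every $x$.*

*iii) $EY_t^2<\infty$. If $Y_t$ is unbounded above, then $E[Y_t-y\mid Y_t\ge y]=o(y)$ as $y\to\infty$. The same holds for $-Y_t$.*

Part i) is a standard property of discretely sampled stationary scalar diffusions. The whole assumption holds for the Ornstein-Uhlenbeck and square-root processes, for which $Y_t$ is Gaussian or shifted gamma.

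Let $K$ be the kernel of $Y$, $\pi$ its stationary law and $S$ the support of $\pi$. Then $K$ is also reversible and stochastically increasing. Define the Markov kernel

$$R=\varepsilon\sum_{j\ge0}\delta^jK^j,\qquad\text{so that}\qquad Rh=\varepsilon h+\delta KRh.$$

Let $\mathcal H$ be the set of nondecreasing, $(1/\varepsilon)$-Lipschitz maps from $\mathbb R$ onto $\mathbb R$. The true inverse pricing function $h^0=g^{-1}(\cdot,P^0)$ belongs to $\mathcal H$, and (2.2) reads $Rh^0=\mathrm{id}$.

If $g$ is the current pricing function and $h=g^{-1}$, the implied states are $h(Y_t)$. Formula (2.2), applied to their kernel, gives $(Rh)\circ g$. The relaxed step thus replaces $g$ by $(1-\gamma)g+\gamma(Rh)\circ g$. In terms of inverses,

$$h_{k+1}(M_k(y))=h_k(y),\qquad M_k=(1-\gamma)\,\mathrm{id}+\gamma Rh_k.\tag{2.3}$$

**Lemma 2.1** *Under Assumption 2.1, $Rh$ is finite and continuous for $h\in\mathcal H$. For every $h_1\in\mathcal H$, (2.3) defines a unique sequence in $\mathcal H$, and $M_k-\varepsilon h_k$ is nondecreasing.*

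**Proof** By part ii), $R|\mathrm{id}|\le R^2|h^0|<\infty$. Moreover, $R\,\mathrm{id}=\varepsilon^2\sum_j(j+1)\delta^jK^jh^0$ is a locally uniformly convergent series of continuous monotone functions. The functions $Rh$ and $R(\mathrm{id}/\varepsilon-h)$ are nondecreasing and have a continuous sum, so both are continuous. Next,

$$M_k-\varepsilon h_k=(1-\gamma)(\mathrm{id}-\varepsilon h_k)+\gamma\delta KRh_k\tag{2.4}$$

is nondecreasing. Hence $M_k$ is onto and its increments dominate those of $\varepsilon h_k$, which gives the result. ∎

**Example 1** Let $Y^*$ be a Gaussian AR(1) process with autocorrelation $a\in[0,1)$. Then $h^0$ is affine with slope $(1-\delta a)/\varepsilon$. Starting from $h_1=h^0+c$ we get

$$h_{k+1}=h^0+c\left(1-\gamma\,\frac{1-\delta a}{1-\delta}\right)^k.$$

For $\gamma=1$, $\delta=0.95$ and $a=0.9$, each step multiplies the error by $-1.9$. For $a=0$ and $c\ne0$, convergence fails whenever $\gamma\ge2(1-\delta)$. ◇

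### 2.2 First-price auctions

There are $n\ge2$ risk-neutral bidders with independent private values drawn from $F^0$. Put $\nu=n-1$.

**Assumption 2.2** *The values have a density $f^0$ on $[0,\bar v)$, where $\bar v\le\infty$. It is positive and continuously differentiable on $[0,\bar v)$.*

The equilibrium bid under a distribution $F$ is

$$\beta_F(v)=v-\int_0^v\left(\frac{F(u)}{F(v)}\right)^\nu du=\frac1{F(v)^\nu}\int_{[0,v]}u\,dF^\nu(u).\tag{2.5}$$

Write $\beta^0=\beta_{F^0}$. Let $G$ be the distribution function of the bids and $\bar b$ the upper end of its support. Under a guess $F$, the value implied by a bid $b$ is $\inf\{v:\beta_F(v)\ge b\}$, which is infinite if no value explains the bid. The map (2.1) is therefore $F\mapsto G\circ\beta_F$.

Let $\mathcal F$ be the set of continuous nondecreasing $F:[0,\infty)\to[0,1]$ with $F(0)=0$ which are positive and locally absolutely continuous on $(0,\infty)$. Starting from $F_1\in\mathcal F$, we iterate

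$$\beta_k=\beta_{F_k},\qquad H_k=G_k\circ\beta_k,\qquad F_{k+1}=F_k^{1-\gamma}H_k^\gamma.\tag{2.6}$$

In the population $G_k=G$, and in a sample $G_k$ is an estimator of $G$. The function $H_k$ is the distribution of the implied values at step $k$.

**Example 2** Take any $0<v_1<v_2<\bar v$. Obtain $F$ from $F^0$ by moving all the mass of $(v_1,v_2)$ to the mean $v^\dagger$ of that interval under $(F^0)^\nu$. By (2.5), $\beta_F$ equals $\beta^0(v_1)$ on $[v_1,v^\dagger)$, equals $\beta^0(v_2)$ on $[v^\dagger,v_2]$, and equals $\beta^0$ elsewhere. Hence $G\circ\beta_F=F$. The functions $F^0(\min(\cdot,v_1))\in\mathcal F$ are fixed points too. Every uniform neighborhood of $F^0$ thus contains a continuum of fixed points, and no metric makes the step a contraction there, whatever $\gamma$ is. ◇

## 3 Iterative and recursive estimation in the present-value model

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$. Define

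$$\mathcal E(h)=\langle h-h^0,R(h-h^0)\rangle,$$

the mean product of the error in the state and the resulting error in the price. By reversibility $K$ is a self-adjoint contraction. Hence $R$ is self-adjoint with spectrum in $[\varepsilon/(1+\delta),1]$, and $\mathcal E(h)$ is equivalent to $\|h-h^0\|^2$.

Although (2.3) is nonlinear, it obeys the energy inequality familiar from relaxation methods for positive definite linear systems.

**Lemma 3.1** *Under Assumption 2.1,*

$$\mathcal E(h_{k+1})\le\mathcal E(h_k)-\left(\frac{2\varepsilon}\gamma-1\right)\|h_{k+1}-h_k\|^2.$$

**Proof** Put $\Delta=h_{k+1}-h_k$ and $\psi_k=Rh_k-\mathrm{id}=R(h_k-h^0)$. Given $y$, choose $y'$ with $M_k(y')=y$. Then

$$h_k(y)-h_k(y')=-\Delta(y),\qquad M_k(y)-M_k(y')=\gamma\psi_k(y).$$

Since $h_k$ and $M_k-\varepsilon h_k$ are nondecreasing,

$$-\gamma\psi_k(y)\Delta(y)\ge\varepsilon\Delta(y)^2.\tag{3.1}$$

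Now use $\mathcal E(h_{k+1})-\mathcal E(h_k)=2\langle\Delta,\psi_k\rangle+\langle\Delta,R\Delta\rangle$. ∎

The lemma shows that the steps become small. It does not exclude stalling, because a pricing error has no effect where $h_k$ is flat. Excluding this is the main part of the next proof.

**Proposition 3.2** *Let Assumption 2.1 hold, and let $\gamma\in(0,1]$ satisfy $\gamma<2(1-\delta)$. For every $h_1\in\mathcal H$, $h_k\to h^0$ uniformly on compact subsets of $S$, and*

$$E\,[h_k(Y_t)-Y_t^*]^2\longrightarrow0.$$

**Proof** In the appendix.

By Example 1 the bound on $\gamma$ cannot be improved. In particular, the unrelaxed iteration converges throughout the class exactly when $\delta<1/2$. The choice $\gamma=1-\delta$ always works and requires no knowledge of the dynamics.

Now replace $K$ by estimators $K_T$. As in PR, the *iterative* estimator performs $p(T)$ steps with $K_T$. The *recursive* estimator performs one step per observation, using $K_k$ at step $k$.

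**Proposition 3.3** *In addition to the conditions of Proposition 3.2, let $S$ and $\mathrm{id}-\varepsilon h_1$ be bounded. Let the $K_T$ be weakly continuous, stochastically increasing kernels on $S$. Assume that the Wasserstein distance between $K_T(y,\cdot)$ and $K(y,\cdot)$ tends to zero in probability, uniformly in $y$. Then the recursive estimator, and the iterative estimator for any $p(T)\to\infty$, converge to $h^0$ uniformly on $S$ in probability.*

**Proof** In the appendix.

These are the conclusions of PR's Propositions 3.2 and 3.3, obtained without their contraction assumption. The $K_T$ need not be reversible.

## 4 Iterative and recursive estimation in first-price auctions

For $F\in\mathcal F$, let $r_F=\nu F'/F$ be the reversed hazard rate of the highest rival value. Write $r_k=r_{F_k}$ and $r^0=r_{F^0}$. For a constant $L$, define

$$J_w(F)=\int_0^wW(v)\left[r_F-r^0-r^0\log\frac{r_F}{r^0}\right]dv,\qquad W(v)=ve^{-Lv}.$$

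With the weight $F^0(v)/(\nu F^0(w))$ in place of $W$, this is the Kullback-Leibler divergence between the two laws conditioned on $[0,w]$. The two weights are comparable.

We call $F_1\in\mathcal F$ *admissible* if $J_w(F_1)<\infty$ for all $w<\bar v$. Any distribution with a positive continuous density on $[0,\infty)$ is admissible, so $\bar v$ need not be known.

The decrease of $J$ is governed by the logarithmic regret of a bidder who has value $v$ and bids $b<v$ against the true bid distribution:

$$\ell(v,b)=\log\frac{(v-\beta^0(v))\,F^0(v)^\nu}{(v-b)\,G(b)^\nu}\ \ge0.$$

Fix $0<w<w_1<\bar v$ and put $b_1=\beta^0(w_1)$. Let the $G_k$ be distribution functions on $[0,\infty)$ with densities bounded by a constant $B$, and assume that

$$\eta_k=\sup_{0<b\le b_1}\left|\log\frac{G_k'(b)}{G'(b)}\right|+\sup_{0<b\le w}\left|\log\frac{G_k(b)}{G(b)}\right|$$

is finite. The $G_k$ need not be equilibrium bid distributions. The positive constants $L$, $C$ and $c$ in this section and its proofs depend only on $F^0,\nu,\gamma,w,w_1$ and $B$.

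**Proposition 4.1** *Let Assumption 2.2 hold and $\gamma\in(0,1)$. There exist $L$ and $C$ such that, for every admissible $F_1$, every $k$ and every $v\in(0,w]$,*

$$J_v(F_{k+1})+\gamma W(v)\,\ell(v,\beta_k(v))\le J_v(F_k)+C\eta_k.\tag{4.1}$$

**Proof** In the appendix.

In the population $\eta_k=0$. The divergence then falls by at least a multiple of the regret of the conjectured strategy, however far $F_k$ is from the truth.

**Proposition 4.2** *Let Assumption 2.2 hold, let $G_k=G$ and let $F_1$ be admissible.*

*i) If $\gamma\in(0,1)$, then $F_k$ and $H_k$ converge to $F^0$ uniformly on $[0,\infty)$, and*

$$\sup_{v\le w}\sum_{k\ge1}\bigl(H_k(v)-F^0(v)\bigr)^2\le C\,J_w(F_1).$$

*ii) Let $\gamma=1$ and $\bar v<\infty$, and put $v^*=\sup\{v<\bar v:\beta_k(v)<\bar b\text{ for all }k\}$. Then $v^*\ge\bar b$ and $F_k\to F^0$ on $[0,v^*)$. If $v^*<v<\bar v$, the $F_k$ are eventually constant on $[v,\infty)$.*

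**Proof** In the appendix.

The unrelaxed iteration can therefore fail in only one way. A guess which predicts bids above $\bar b$ removes the top of the support for good. This happens, for instance, with $F_1(v)=(v/\bar v)^m$ and $m$ large. Any relaxation prevents it.

For estimation we pool the implied values of all steps, setting $\bar H_p=p^{-1}\sum_{k\le p}H_k$.

**Proposition 4.3** *i) Under the conditions of Proposition 4.1, for every $p\ge1$,*

$$\int_0^w|\bar H_p-F^0|\,dv+\sup_{v\le w}\frac1p\sum_{k\le p}\bigl(H_k(v)-F^0(v)\bigr)^2\le\frac Cp\Bigl(1+J_w(F_1)+\sum_{k\le p}\eta_k\Bigr).\tag{4.2}$$

*ii) Let $G_k=G$. For every large $p$ there is an admissible $F_1$ with $J_w(F_1)\le C$ for which each term on the left of (4.2) is at least $c/p$.*

**Proof** In the appendix.

For the iterative estimator, all the $G_k$ equal one estimator with error $\eta$, and the bound has order $1/p(T)+\eta$. Any $p(T)\ge1/\eta$ preserves the rate of the bid density estimator. No early stopping is required, even for a histogram. For the recursive estimator, $G_k$ uses the first $k$ bids, and $\eta$ is replaced by the average of the successive errors.

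## 5 Example: imposing a correct parametric model

We keep the auction model and fix $w<\bar v$. Bids of values in $[0,w]$ depend only on the law of the value conditioned on $[0,w]$. Consider a parametric family $f(\cdot;\theta)$ of densities on this interval.

We call the family *regular* if the following hold:

- $f(\cdot;\theta^0)=f^0/F^0(w)$ at an interior point $\theta^0$;
- $\log f$ and its first two $\theta$-derivatives are jointly continuous;
- the Fisher information $\mathcal I$ at $\theta^0$ is nonsingular.

The criterion of PR, applied to the implied values in $[0,w]$, is

$$Q_\infty[\theta,\theta^1]=\int_0^w\log f(v;\theta)\,d(G\circ\beta_{\theta^1})(v).$$

For $\theta^1$ near $\theta^0$, let $\overline\theta(\theta^0,\theta^1)$ be its local maximizer near $\theta^0$. Let $D$ be the derivative of this map at $\theta^1=\theta^0$. One function, which does not depend on the family, controls $D$:

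$$\Lambda(v)=\frac{(\beta^0)'(v)}\nu\left(\nu+2-\frac{F^0(v)\,(f^0)'(v)}{f^0(v)^2}\right).$$

**Proposition 5.1** *Let Assumption 2.2 hold.*

*i) If $\Lambda<2$ on $(0,w)$, then in every regular family $D$ is a strict contraction for the norm $(u'\mathcal Iu)^{1/2}$.*

*ii) If $\Lambda<3$ on $(0,w)$, then in every regular family $u'\mathcal I(I-D)u>0$ for all $u\ne0$.*

*iii) If $\Lambda>3$ somewhere in $(0,w)$, there is a regular one-parameter family with $D>1$.*

**Proof** In the appendix.

Part i) gives PR's Assumption 4.1 in coordinates where $\mathcal I$ is the identity. Part ii) gives the stability condition for their Robbins-Monro estimators. In case iii) the truth is repelling for every $\gamma$, since the relaxed parameter update has derivative $1+\gamma(D-1)$.

**Example 3** For uniform values $\Lambda=(n+1)/n$, so every regular family is locally contracting. For two bidders with standard exponential values,

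$$\Lambda(v)=\frac{(1+2e^{-v})(v-1+e^{-v})}{(1-e^{-v})^2},$$

which exceeds 3 when $v\ge4$. If $w>4$, some correctly specified one-parameter model therefore makes the truth repelling. The relaxed unrestricted iteration converges from every admissible start. ◇

Several questions remain open. We obtain no limit distributions and no convergence of densities. Section 3 uses a scalar reversible state and a price which is additive over dates, so it does not cover the Hull-White formula discussed by PR.

## Appendix

**Proof of Proposition 3.2**

By Lemma 3.1, $\|h_k\|$ is bounded and $\|h_{k+1}-h_k\|\to0$. The Lipschitz bound then gives $|h_k(y)|\le C(1+|y|)$. Hence the nondecreasing functions $M_k$ are bounded in $k$ at each point.

*Step 1: implied states do not escape to infinity.* Fix $x\in\mathbb R$, choose $y_1$ with $h_1(y_1)=x$, and put $y_{k+1}=M_k(y_k)$. Then $h_k(y_k)=x$ for all $k$. We show that $(y_k)$ is bounded.

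The function $u=(h_k-x)_+$ satisfies $u(y)\le(y-y_k)_+/\varepsilon$, and $Ru$ is nonnegative and nondecreasing. Therefore

$$Ru(y_k)\,\pi[y_k,\infty)\le\int Ru\,d\pi=\int u\,d\pi.$$

If $S$ is unbounded above, this gives

$$Rh_k(y_k)\le x+\varepsilon^{-1}E[Y_t-y_k\mid Y_t\ge y_k].$$

If instead $y_k\ge\sup S$, then $Ru(y_k)=0$ and $Rh_k(y_k)\le x$. By Assumption 2.1 iii), there is thus $B>0$, independent of $k$, such that $y_k\ge B$ implies $M_k(0)\le y_{k+1}\le y_k$. Symmetrically, for $B$ large, $y_k\le-B$ implies $y_k\le y_{k+1}\le M_k(0)$. In the remaining case $M_k(-B)\le y_{k+1}\le M_k(B)$. So $|y_{k+1}|\le\max(|y_k|,C')$ for a constant $C'$.

*Step 2: a limit is flat where it misprices.* By the Arzelà-Ascoli theorem, every subsequence has a further subsequence $h_{k_j}$ converging locally uniformly to some $h$. By Step 1, $h$ is onto, so $h\in\mathcal H$. Dominated convergence gives $\psi_{k_j}\to\psi=Rh-\mathrm{id}$ pointwise. For each fixed $i$ we also have $h_{k_j+i}\to h$ on $S$, because these functions are uniformly Lipschitz and $\|h_{k_j+i}-h_{k_j}\|\to0$.

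Let $y$ be interior to $S$ with $\psi(y)>0$. By continuity there are $y'<y<y''$ in $S$ with $y''<y'+\gamma\psi(y')$. For large $j$, (2.3) gives $h_{k_j+1}(y'')\le h_{k_j}(y')$. So $h$ is constant on $[y',y'']$. The case $\psi(y)<0$ is symmetric. Thus $h$ is constant on each subinterval of $S$ whose interior contains no zero of $\psi$.

*Step 3: $\psi$ is nonincreasing on $S$.* We have

$$\psi=\varepsilon(h-h^0)+\delta K\psi.\tag{A.1}$$

Let $U$ be the positive variation function of $\psi$ on $S$, measured from a fixed point. Its increments are at most those of $Rh$. So $U$ is continuous, belongs to $L^2(\pi)$, and is integrable under each $K(y,\cdot)$. Put $V=\delta KU$. Since $U$ and $U-\psi$ are nondecreasing on $S$, so are $V$ and $V-\delta K\psi$.

Take $y<y'$ in $S$. If $\psi$ has no zero in $(y,y')$, then Step 2 and (A.1) give

$$\psi(y')-\psi(y)\le V(y')-V(y).$$

Otherwise, let $z\le z'$ be the first and last zeros in $[y,y']$. Applying the inequality to $[y,z]$ and $[z',y']$ and using $V(z)\le V(z')$, we obtain it again.

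Summing positive parts over partitions yields $0\le U(y')-U(y)\le V(y')-V(y)$. A variance is half the mean squared difference of two independent copies, so

$$\mathrm{Var}_\pi U\le\mathrm{Var}_\pi V\le\delta^2\,\mathrm{Var}_\pi U.$$

Hence $U$ is constant, which proves the claim.

*Step 4: $\psi$ vanishes on $S$.* Suppose that $\psi(y_0)<0$ for some $y_0\in S$. On $S\cap[y_0,\infty)$, $\psi$ is then negative and $h$ is constant. Since $h$ is onto, $s=\sup S$ is finite. Put $c=-\psi(s)>0$ and $x=h(s)+c/(2\varepsilon)$, and take the sequence $(y_k)$ of Step 1 for this $x$.

Fix $N$, and consider $k_j\le k\le k_j+N$ with $j$ large. Then $h_k(s)<x$, so $y_k>s$. Since $K(y_k,\cdot)=K(s,\cdot)$,

$$Rh_k(y_k)=\varepsilon x+Rh_k(s)-\varepsilon h_k(s).$$

The right side involves $h_k$ only on $S$, so it tends to $s-c/2$. It is eventually at most $s-c/4$. Consequently

$$\frac c4<y_{k_j+N}-s+\frac c4\le(1-\gamma)^N\Bigl(y_{k_j}-s+\frac c4\Bigr).$$

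For large $N$ this contradicts Step 1. Symmetrically, $\psi$ cannot be positive on $S$.

By (A.1), $h=h^0$ on $S$. This holds for every subsequential limit, which gives local uniform convergence. Dominated convergence gives convergence in $L^2(\pi)$. ∎

**Proof of Proposition 3.3**

Let $\Phi$ denote the exact step. Let $\hat\Phi$ denote a step with an estimated kernel $\hat K$ and the corresponding $\hat R$. The function $\hat Rh$ is continuous, and (2.4) and (3.1) hold for $\hat\Phi$ because they do not use reversibility.

We first show that the estimated iterates stay in a fixed compact set. On $S$ we have $|\hat Rh-\mathrm{id}-h|\le C_0$, where $C_0=\mathrm{diam}(S)/\varepsilon+\max_S|y|$. By (3.1), for $y\in S$,

$$\hat\Phi h(y)=h(y)-a\,(h(y)+e)\qquad\text{with }0\le a\le\gamma/\varepsilon<2,\quad|e|\le C_0.$$

Put $C_1=2C_0/(2-\gamma/\varepsilon)$. If $|h(y)|\ge C_1$, then $|\hat\Phi h(y)|\le|h(y)|$. Otherwise $|\hat\Phi h(y)|\le3C_1+2C_0$. The iterates are thus bounded on $S$ by a nonrandom constant. By (2.3) and (2.4),

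$$\sup|\mathrm{id}-\varepsilon\hat\Phi h|\le(1-\gamma)\sup|\mathrm{id}-\varepsilon h|+\gamma\sup_S|h|.$$

So for some nonrandom $B$, all iterates lie in $\mathcal K=\{h\in\mathcal H:\sup|\mathrm{id}-\varepsilon h|\le B\}$. This set is compact for local uniform convergence.

By (2.3) and the Lipschitz bound, $\Phi$ is continuous for that topology. The continuous functions $\mathcal E\circ\Phi^N$ decrease to zero by Lemma 3.1 and Proposition 3.2. By Dini's theorem they do so uniformly on $\mathcal K$.

Put $\zeta=\sup_{h\in\mathcal H}\|\hat Rh-Rh\|_\infty$. We have $\hat R-R=(\delta/\varepsilon)\hat R(\hat K-K)R$. The functions $Rh$ are equicontinuous on $S$, since their increments are at most those of $R\,\mathrm{id}/\varepsilon$. Hence $\zeta\to0$ in probability for $\hat K=K_T$. Comparing the two versions of (2.3) gives

$$\|\hat\Phi\hat h-\Phi h\|_\infty\le\|\hat h-h\|_\infty+\frac\gamma\varepsilon\bigl(\|\hat h-h\|_\infty+\zeta\bigr)\le3\|\hat h-h\|_\infty+2\zeta.$$

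Apply this to the last $N$ steps of either estimator $\hat h$:

$$\mathcal E(\hat h)^{1/2}\le\sup_{\mathcal K}(\mathcal E\circ\Phi^N)^{1/2}+3^N\max\zeta,$$

where the maximum is over those steps. Letting $T\to\infty$ and then $N\to\infty$ shows that $\mathcal E(\hat h)\to0$ in probability. For uniformly Lipschitz functions, convergence in $L^2(\pi)$ implies uniform convergence on the compact support $S$. ∎

For the auction proofs, put $\mu_k=\nu G_k'/G_k$ and

$$\rho_k(v,b)=1-\gamma+\gamma(v-b)\mu_k(b).$$

We drop the index when $G_k=G$. From (2.5) we have $0<\beta_k(v)<v$, and almost everywhere

$$\beta_k'=r_k\,(v-\beta_k),\qquad r_{k+1}=r_k\,\rho_k(v,\beta_k(v)).\tag{A.2}$$

Subscripts on $\ell$ denote partial derivatives. The symbol $\asymp$ means that a ratio lies between two positive constants.

**Lemma A.1** *Under the conditions of Proposition 4.1, there are $L$, $C$ and a function $A(v)\asymp1/v$ such that, for $0<b<v\le w$,*

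$$(b-\beta^0(v))^2\le Cv^2\ell,\tag{A.3}$$

$$\gamma\ell_v-r^0(v)\log\rho_k\le\gamma(L-1/v)\,\ell+2\eta_kr^0(v),\tag{A.4}$$

$$\bigl|\log\rho_k+A(v)\bigl(G_k(b)-F^0(v)\bigr)\bigr|\le C(\ell+\eta_k).\tag{A.5}$$

*If $\gamma=1$, $G_k=G$ and $\bar v<\infty$, then (A.3) and (A.4) still hold for $b<\bar b$.*

**Proof** Put $\sigma=1/r^0$, $\xi=(\beta^0)^{-1}$ and $d(b)=\xi(b)-b$. From $G=F^0\circ\xi$ and $(\beta^0)'=(v-\beta^0)/\sigma$ we get, on $(0,\bar b)$,

$$\mu=1/d,\qquad d\,\xi'=\sigma\circ\xi.$$

On $(0,w_1]$, Assumption 2.2 gives $\sigma\asymp v$, $(\beta^0)'\asymp1$ and

$$\sigma'=\frac1\nu+O(v),\qquad(\beta^0)'=\frac\nu{\nu+1}+O(v),\qquad(\beta^0)''=\frac{1-(1+\sigma')(\beta^0)'}\sigma=O(1).$$

So on $(0,b_1]$ we have $d\asymp b$, $d'=1/\nu+O(b)$ and $G'\asymp1$, while $d''$ and $G''$ are bounded. On $(b_1,\bar b)$ we have $d\ge\int_0^{w_1}(F^0)^\nu$. Thus $G$ is Lipschitz on $[0,\infty)$.

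Since $(v-\beta^0)(F^0)^\nu=\int_0^v(F^0)^\nu$,

$$\ell_v=\frac1{v-\beta^0(v)}-\frac1{v-b},\qquad\ell_b=\frac{\xi(b)-v}{(v-b)\,d(b)}\quad(b<\bar b).$$

Also $\ell(v,\beta^0(v))=0$, and $\ell_b>0$ for $b>\bar b$.

*Proof of (A.3).* For $b\le b_1$, $\ell_b$ has the sign of $b-\beta^0(v)$ and $|\ell_b|\ge c|b-\beta^0(v)|/v^2$. Integration gives (A.3). For $b>b_1$ we have

$$\ell(v,b)\ge\ell(v,b_1)\ge c,\tag{A.6}$$

because $b_1-\beta^0(v)\ge b_1-\beta^0(w)>0$. Again (A.3) follows.

*Proof of (A.4).* Let $b\le b_1$. Then $|\log\rho_k-\log\rho|\le2\eta_k$, and concavity gives $\log\rho\ge\gamma\log((v-b)/d)$. It suffices to show that

$$Q(v,b):=\ell_v-r^0(v)\log\frac{v-b}{d(b)}\le(L-1/v)\,\ell.$$

The function $Q$ vanishes at $b=\beta^0(v)$. Put $m=v-b$ and $e=\xi(b)-v=d-m$. Then

$$m\,d\,Q_b=-\frac dm+r^0(v)(d+md')=-\frac em+r^0(v)\bigl(\sigma(\xi(b))-\sigma(v)-e\,d'\bigr).$$

Since $m\,d\,\ell_b=e$, this says that $Q_b=q\,\ell_b$, where

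$$q=-\frac1{v-b}+r^0(v)\left(\frac{\sigma(\xi(b))-\sigma(v)}{\xi(b)-v}-d'(b)\right).$$

Both terms in the parentheses equal $1/\nu+O(v)$, because $\xi(b)\le Cv$. Hence $q\le L-1/v$ for some $L$. We integrate from $\beta^0(v)$ to $b$, along which $\ell$ increases, and obtain the required bound.

Let $b>b_1$. Then $v>b_1$ and $\rho_k\ge1-\gamma$, so the left side of (A.4) is bounded above by a constant. By (A.6) it suffices to enlarge $L$. If $\gamma=1$ and $b<\bar b$, then $d\le\bar v$, and the left side is at most $C-1/m+r^0(v)\log(\bar v/m)$. This is again bounded above.

*Proof of (A.5).* Let $A(v)$ be the value of $\gamma\xi'/(d\,G')$ at $\beta^0(v)$. For $b>b_1$ the left side of (A.5) is at most $C+\eta_k$, because $\mu_k\le\nu Be^{\eta_k}/G(b_1)$. So (A.6) applies. For $b\le b_1$ we have $|G_k-G|\le Cb\,\eta_k$, so we may assume that $G_k=G$.

The expression inside the absolute value, and its $b$-derivative, vanish at $\beta^0(v)$. For a small constant $\kappa>0$, its second $b$-derivative is $O(v^{-2})$ on the strip $|b-\beta^0(v)|\le\kappa v$. On that strip (A.5) follows from (A.3). Off the strip, $\ell\ge c$ by (A.3), the term $A\,(G-F^0)$ is bounded, and

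$$|\log\rho|\le C+\log(v/b),\qquad\ell\ge\nu\log(v/b)-C.$$

These bounds give (A.5). ∎

**Proof of Proposition 4.1**

By induction we may assume that $J_w(F_k)<\infty$. Evaluate all functions of $(v,b)$ at $b=\beta_k(v)$, and put $\hat\ell=\ell-\nu\log(G_k/G)$. This is a locally absolutely continuous function of $v$, and $|\hat\ell-\ell|\le\nu\eta_k$. By (A.2),

$$\frac{d\hat\ell}{dv}=\ell_v+\Bigl(\frac1{v-b}-\mu_k\Bigr)r_k\,(v-b)=\ell_v-\frac{r_{k+1}-r_k}\gamma.$$

Let $j_k$ be the bracket in the definition of $J(F_k)$. Then

$$j_{k+1}-j_k=\gamma\ell_v-r^0\log\rho_k-\gamma\frac{d\hat\ell}{dv}.$$

Now $W'=(1/v-L)W$, and both $W'$ and $Wr^0$ are bounded. Therefore (A.4) gives

$$Wj_{k+1}+\gamma\frac d{dv}(W\hat\ell)\le Wj_k+C\eta_k.$$

We integrate over $[u,v]$. To obtain (4.1), it remains to show that $u\,\ell(u,\beta_k(u))\to0$ as $u\to0$.

Put $\omega=r_k/r^0$. We have $Wr^0\asymp1$ and

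$$\max(\omega/2,\,|\log\omega|)\le\omega-\log\omega.\tag{A.7}$$

So $\omega$ and $|\log\omega|$ are integrable on $(0,w)$. The quantity $Z=\int_{u/2}^ur_k$ is comparable to the mean of $\omega$ over $[u/2,u]$. Hence $Z=o(1/u)$, and Jensen's inequality gives $\log(1+1/Z)=o(1/u)$. By (2.5),

$$u-\beta_k(u)\ge\tfrac u2e^{-Z},\qquad\beta_k(u)\ge\tfrac u2(1-e^{-Z}).$$

It follows that $0\le\ell(u,\beta_k(u))\le C+Z+\nu\log(1+1/Z)=o(1/u)$. ∎

**Proof of Proposition 4.2**

i) Since $G$ is Lipschitz, (A.3) gives

$$\bigl(G(\beta_k(v))-F^0(v)\bigr)^2\le C\,W(v)\,\ell(v,\beta_k(v)).\tag{A.8}$$

Summing (4.1) with $\eta_k=0$ proves the stated inequality. As $w$ is arbitrary, $H_k\to F^0$ on $(0,\bar v)$. The recursion $\log F_{k+1}=(1-\gamma)\log F_k+\gamma\log H_k$ gives the same limit for $F_k$. These functions are monotone with values in $[0,1]$, and $F^0$ is a continuous distribution function. The convergence is therefore uniform.

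ii) Since $\beta_k(v)<v$, we have $v^*\ge\bar b$. For $w<v^*$, all the $\beta_k$ stay below $\bar b$ on $[0,w]$. By the last part of Lemma A.1, the proofs of (4.1) and of convergence apply there.

If $v^*<v<\bar v$, then $\beta_k(v)\ge\bar b$ for some $k$, so $F_{k+1}=1$ on $[v,\infty)$. Whenever $F$ is constant on $[v,\infty)$, so are $\beta_F$ and $G\circ\beta_F$. ∎

**Proof of Proposition 4.3**

i) Put $N_p=1+J_w(F_1)+\sum_{k\le p}\eta_k$. Summing (4.1) gives

$$J_w(F_{p+1})+\sup_{v\le w}\,v\sum_{k\le p}\ell(v,\beta_k(v))\le CN_p.$$

The second term of (4.2) is then controlled by (A.8) and $(G_k-G)^2\le\eta_k$.

By (A.2), $\sum_{k\le p}\log\rho_k(v,\beta_k(v))=\log(r_{p+1}/r_1)$ almost everywhere. Summing (A.5) therefore yields

$$p\,|\bar H_p(v)-F^0(v)|\le C\left|\log\frac{r_{p+1}(v)}{r_1(v)}\right|+CN_p.$$

By (A.7), the logarithmic term has integral at most $C(1+J_w(F_1)+J_w(F_{p+1}))$. This is at most $CN_p$.

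ii) Let $v_0=w/2$ and let $t>0$ be small. Take $F_1=F^0$ on $[0,v_0]$, with $r_1=e^{-1/t}r^0$ on $(v_0,v_0+t)$ and $r_1=r^0$ elsewhere. Then $J_w(F_1)\le C$. Since $\beta_F(v)$ depends only on $F$ on $[0,v]$, we have $F_k=H_k=F^0$ on $[0,v_0]$ for all $k$.

Let $v_0<v<v_0+t$ and $b=\beta_k(v)$, so that $b\ge\beta^0(v_0)$. Either $\mu(b)=0$, or $\xi(b)\ge v_0$ and

$$(v-b)\mu(b)=1+(v-\xi(b))\mu(b)\le1+C_1t.$$

Choose $t=(2C_1p)^{-1/2}$. For large $p$ and $k\le p$, (A.2) gives

$$r_{H_k}=r_k\,(v-b)\mu(b)\le r^0e^{-1/t+C_1tp}\le r^0/2.$$

Hence, on $[v_0,v_0+t]$,

$$H_k(v)\le\sqrt{F^0(v_0)F^0(v)}\le F^0(v)-c\,(v-v_0).$$

Both terms in (4.2) are thus at least a constant times $t^2$. ∎

**Proof of Proposition 5.1**

Expectations refer to a value $V$ with density $f=f(\cdot;\theta^0)$ and distribution function $F$. For a bounded centered function $s$, put $s^\flat(v)=s(v)-E[s(V)\mid V\le v]$. The following isometry is the reversed-time form of an identity of Efron and Johnstone (1990):

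$$E[s_1^\flat s_2^\flat]=E[s_1s_2].$$

Indeed, with $S_i(v)=\int_0^vs_i\,dF$, the difference of the integrands is $(S_1S_2/F)'$, and $S_1S_2/F$ vanishes at both ends. If $s$ is the score of a family, then $s^\flat$ is the derivative of the logarithm of its reversed hazard rate.

Let $s$ be the score of the latent model. Let $\tilde s$ be the score, with respect to $\theta^1$, of the implied values conditioned on $[0,w]$. Their density is proportional to $G'(\beta_{\theta^1})\,r_{\theta^1}\,(v-\beta_{\theta^1})$. By (2.5), $\partial\beta_{\theta^1}/\partial\theta^1=O(v)$, so this density has a bounded continuous logarithmic derivative near $\theta^0$. The implicit function theorem gives

$$D=\mathcal I^{-1}E[s\,\tilde s']=\mathcal I^{-1}E[s^\flat(\tilde s^\flat)'].$$

Fix a direction $u\ne0$. Put $z=u's^\flat$, let $y$ be the derivative of $\beta_\theta$ in that direction, and put $m=v-\beta^0$. Differentiating $\beta'=r\,(v-\beta)$ in $\theta$ gives

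$$z=(\sigma y'+y)/m.\tag{A.9}$$

The implied values have reversed hazard rate $r\,(v-\beta)/d(\beta)$. Hence $u'\tilde s^\flat=z-x$, where $x=\sigma y/m^2$. Thus $(Du)'s^\flat$ is the orthogonal projection of $z-x$ on the span of the components of $s^\flat$, and

$$u'\mathcal I(I-D)u=E[zx].$$

Since $f\sigma=F/\nu$,

$$2E[zx]=\frac1\nu\int_0^w\frac F{m^3}\bigl(\sigma\,(y^2)'+2y^2\bigr)dv.$$

We integrate by parts. The term at zero vanishes because $y=O(v)$. Using $m=\sigma(\beta^0)'$ and $m'=1-(\beta^0)'$, we find

$$\frac{2F}{m^3}-\Bigl(\frac{F\sigma}{m^3}\Bigr)'=\frac F{m^3}\Bigl(\frac3{(\beta^0)'}-1-\frac1\nu-\sigma'\Bigr)=\frac{F\,(3-\Lambda)}{m^3(\beta^0)'}.$$

Consequently

$$2E[zx]=\nu^{-1}(\beta^0)'(w)\,x(w)^2+E[(3-\Lambda)x^2].\tag{A.10}$$

The function $x$ is not identically zero, for otherwise $z=0$ by (A.9), contrary to $E[z^2]=u'\mathcal Iu>0$. This proves ii). If $\Lambda<2$, then (A.10) gives $E[(z-x)^2]<E[z^2]$. A projection does not increase the norm, which proves i).

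For iii), take a nonzero smooth $y$ with compact support in the part of $(0,w)$ where $\Lambda>3$, and define $z$ by (A.9). The distribution functions

$$F_\theta(v)=\exp\Bigl(-\nu^{-1}\int_v^wr^0e^{\theta z}\Bigr)$$

form a regular family with $\theta^0=0$ and $s^\flat=z$. The derivative of its bid function is $y$, since (A.9) has only one solution bounded near zero. By (A.10), $E[zx]<0$. Hence $D=1-E[zx]/E[z^2]>1$. ∎
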